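# Nearly Tight Hardness of Delay-Only Plan Repair, and a Sublinear Ratio for Shortest Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colliding Multi-Agent Path Finding (MAPF) plan can be repaired by making agents wait. If no agent's start or goal lies on another agent's path, moving the $n$ agents one at a time is an $n$-approximation for both the length and the sum-of-costs of the repaired plan. We show that this ratio is essentially optimal: unless P = NP, neither objective can be approximated within $n^{1-\varepsilon}$. This holds on an empty grid with four rows, for paths that visit each vertex at most $n^\varepsilon$ times. The same bound follows for the blocking job shop without swaps, with unit operations and repeated visits to machines. We then show that shortest routes escape the barrier. Under the same condition on starts and goals, if all agents follow shortest routes in an undirected graph of maximum degree $\Delta$, with arbitrary waits already in the plan, both objectives have a randomized $O(\Delta^{1/4}(n\log n)^{3/4})$-approximation.

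## 1 Introduction

A MAPF plan assigns a path to each of several agents moving on a graph. When the paths collide, an attractive remedy is to keep the routes and change only their timing. Kottinger et al. (2023) formalized this as *Avoiding Collisions by Introducing Delays* (ACID) and proved that minimizing the number of added delays is APX-hard.

That result leaves open how good a repaired plan we can compute. Their hard instances consist of $C+1$ repeated blocks, and a greedy coloring repairs them while lengthening each path by a factor of at most $1+1/(C+1)$. Nearly optimal plans are therefore easy to find there. For general instances, the bound in their Lemma 1 comes from moving one agent at a time, which may lose a factor of $n$.

We ask whether an efficient algorithm can do substantially better, measured by the length or the sum-of-costs of the repaired plan. To set feasibility aside, we assume that no agent starts or ends on another agent's path. Two examples show what makes the question difficult.

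**Example 1 (Turning around).** Two agents are in a corridor. Each must leave it, make an excursion, and come back through it in the opposite direction. The leader cannot come back until the follower is out, so there is a moment at which both are on their excursions. If one excursion is the reverse of the other, they deadlock. A conflict far ahead can thus forbid two agents from travelling together at all.

**Example 2 (Overlapping waits).** Several agents share a lane, and each has a long wait in its plan. If the agents in front wait farther down the lane, all the waits can take place at once. In the opposite order, they take place one after another.

These examples lead to our two contributions.

- Unless P = NP, neither the length nor the sum-of-costs of a repair can be approximated within $n^{1-\varepsilon}$ (Theorem 1). The reduction chains Example 1 so that agents who once travel together can never separate. Its paths revisit vertices, as ACID permits.
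- For shortest routes in undirected graphs of bounded degree, such as grids with obstacles, both objectives admit a randomized $O((n\log n)^{3/4})$-approximation (Theorem 2). The plan may contain arbitrary waits and head-on traffic.

**Related Work:** Abrahamsen et al. (2023) show that deciding whether given paths can be coordinated is NP-hard when agents start on each other's paths. Fioravantes et al. (2025) show that it is NP-hard to decide whether a plan's length can be preserved after one malfunction. Neither result bounds the approximation ratio on instances like ours, which are always feasible. For the *number of added delays*, a factor $n^{1-\varepsilon}$ already follows from the reduction of Kottinger et al. and the hardness of sum coloring (Bar-Noy et al. 1998; Zuckerman 2007). Our bound concerns the whole cost of the plan, and it implies that one.

In scheduling terms, ACID is a *blocking job shop*: a job holds its machine until the next one is available (Mascis and Pacciarelli 2002). With unlimited buffers, job shops have polylogarithmic approximations (Shmoys, Stein, and Wein 1994) and nearly logarithmic hardness (Mastrolilli and Svensson 2011). Packet routing on simple paths has a constant factor (Leighton, Maggs, and Rao 1994). To our knowledge, no nearly linear lower bound was known for the blocking job shop.

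Busch et al. (2006) reduce coloring to *direct routing*, where packets may wait only at their sources. Like them and Kottinger et al., we encode colors as starting times. The new difficulty is that agents may wait anywhere, for as long as a whole trip, and so could change color between one conflict and the next.

Our algorithm uses the greedy start delays of Busch et al. It also pipelines random groups of agents, an idea from permutation flow shops (Sviridenko 2004; Nagarajan and Sviridenko 2009). Those algorithms rely on a single common route and unlimited buffers, and we have neither.

## 2 Problem Statement

Consider $n$ agents on a graph $G=\langle V,E\rangle$ in which agents may wait at every vertex. A *path* $\pi_i$ is a sequence of vertices, called *entries*, one per time step. Consecutive entries are equal or joined by an edge. The path leads from a start $s_i$ to a goal $g_i$, where the agent then remains. Deleting consecutive repetitions from $\pi_i$ gives its *route*.

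A plan $P=\{\pi_1,\dots,\pi_n\}$ is *non-colliding* if no two agents occupy the same vertex at the same time or exchange vertices in one step. Its *length* is $\ell(P)=\max_i|\pi_i|$, where $|\pi_i|$ is the number of entries. Its *sum-of-costs* (SOC) is $\|P\|=\sum_i|\pi_i|$.

A *repair* of $P$ is a non-colliding plan obtained by repeating entries. Waits already in $P$ cannot be removed. In each step of a repair, an agent either *advances* to its next entry or is delayed.

We say that $P$ has *private endpoints* if $s_i$ and $g_i$ lie on no path other than $\pi_i$, for every $i$.

**Problem 1 (Minimum-cost ACID).** Given a plan $P$ with private endpoints, find a repair $P'$ that minimizes $\ell(P')$, or one that minimizes $\|P'\|$.

Let $p_i(v)$ be the number of entries of $\pi_i$ equal to $v$. The *load* of $v$ is $\sum_i p_i(v)$. Let $B(P)$ be the larger of $\ell(P)$ and the maximum load. Every repair has length at least $B(P)$ and SOC at least $\|P\|$.

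**Observation 1.** Repairs of disjoint groups of agents can be executed one after another, since agents at their endpoints obstruct nobody. In particular, moving one agent at a time is an $n$-approximation for both objectives.

## 3 Computational Complexity of Minimum-Cost ACID

We show that Observation 1 is essentially the best possible guarantee. Complete proofs are in Section 6.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates Problem 1 within $n^{1-\varepsilon}$, for either objective. This holds even if $G$ is the obstacle-free $4\times(4n+1)$ grid, $P$ contains no waits, and no agent visits any vertex more than $n^\varepsilon$ times.*

We reduce from graph coloring. Let $F$ be a graph whose vertices are the agents $1,\dots,n$. A *test* is a pair $(X,Y)$ of disjoint sets of agents such that every member of $X$ is adjacent to every member of $Y$. We are given $N\ge1$ tests $(X_j,Y_j)$ that together cover all edges of $F$.

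**The map.** The grid has columns $-2n,\dots,2n$ and rows $-2,\dots,1$. We use three *loops* that begin and end at $a=(0,0)$:

- the *ring* $R$: $a,(1,0),\dots,(2n,0),(2n,1),\dots,(0,1),a$;
- the *short ring* $Q$: $a,(1,0),\dots,(n,0),(n,1),\dots,(0,1),a$;
- the *hub* $H$: $a,(0,-1),\dots,(-2n,-1),(-2n,0),\dots,(-1,0),a$.

Both $R$ and $H$ take $4n+2$ moves. We write $R^{-1}$ and $H^{-1}$ for their reversals, and concatenate loops as words. Agent $i$ has $s_i=(-i,-2)$ and $g_i=(-n-i,-2)$.

```
                              C          M
 y =  1                 +-----<----+-----<----+
                        |          |          |
 y =  0   +------>------a----->----+----->----+
          |      H      |     A
 y = -1   +------<------+
 y = -2    goals  starts
```
*Figure 1: Apart from $a$, the ring consists of $A$ (row 0, columns $1,\dots,n$), $M$ (columns above $n$) and $C$ (row 1, columns $0,\dots,n$). The short ring skips $M$.*

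**The paths.** Each agent makes *excursions* $E_0,\dots,E_{3N}$. We set $E_0=R^N$ and, for $j=1,\dots,N$,

$$E_{3j-2}=R^{-1},\qquad 
E_{3j-1}=\begin{cases}R&\text{for agents in }X_j,\\ R^{-1}&\text{for agents in }Y_j,\\ QR&\text{for all other agents,}\end{cases}\qquad 
E_{3j}=R^2 .$$

Let $H_k=H^{-1}$ for even $k$ and $H_k=H$ for odd $k$. An agent steps from its start onto the hub and follows $H$ to $a$. It then traverses

$$E_0\,H_0\,E_1\,H_1\cdots H_{3N-1}\,E_{3N}.$$

Finally, it follows $H_{3N}$ to the vertex above its goal and steps off. Call this plan $P_F$. It has private endpoints and no waits, and each agent visits each vertex at most $11N$ times. Let $L=N(4n+2)$.

**Lemma 1.** *There is an absolute constant $c\ge1$ with the following properties.*

1. *If $F$ is $k$-colorable, then $P_F$ has a repair of length at most $ckL$.*
2. *Given a repair of $P_F$ in which $q\ge1$ paths have length at most $\tau$, one can find in polynomial time an independent set of $F$ of size at least $qL/\tau$.*

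*Proof sketch.* An independent set never meets both sides of a test, so it can travel as a convoy. The short ring lets its other members step out of the way of $Y_j$.

Conversely, suppose that two agents are in $E_k$ at the same time. The leader cannot finish $E_{k+1}$ before the follower has left $E_k$. It then cannot re-enter the hub until the follower has come through it. The two are therefore in $E_{k+1}$ at the same time. By induction they meet in every test, which is impossible if they are adjacent. ∎

**Remark 1 (Tightness of the sequential bound).** If $F$ is complete, Lemma 1 shows that every repair has length at least $nL$ and SOC at least $n^2L/2$. Yet $B(P_F)=O(L)$ and $\|P_F\|=O(nL)$. The bound of $(n-1)\|P\|$ delays in Lemma 1 of Kottinger et al. is thus tight up to a constant, even when no vertex is a bottleneck.

**Corollary 1.** *Consider the blocking job shop without swaps, with $n$ jobs, $O(n)$ machines, unit processing times, and jobs that may revisit machines. Unless P = NP, neither the makespan nor the total completion time can be approximated within $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

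## 4 Repairing Plans with Shortest Routes

The routes of $P_F$ are far from shortest. We now show that the barrier disappears when each agent follows a shortest route, however ties are broken.

**Theorem 2.** *Let $G$ be an undirected, unweighted graph of maximum degree $\Delta$. Let $P$ be a plan for $n\ge2$ agents with private endpoints, in which every route is a shortest path of $G$. The paths may contain arbitrary waits. For some*

$$\rho=O\big(\Delta^{1/4}(n\log n)^{3/4}\big),$$

*one can compute in expected polynomial time a repair of length at most $\rho B(P)$, and a repair whose SOC is at most $16\rho$ times the optimum.*

The algorithm repeatedly removes a group of $g$ agents that traverse a common edge in the same direction. When no such group is left, every vertex lies on few of the remaining routes. We handle these two situations separately.

### 4.1 Lightly Used Vertices

When few routes meet at each vertex, it suffices to delay agents at their starts.

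**Lemma 2.** *Suppose that $P$ has private endpoints, no route repeats a vertex, and every vertex lies on at most $h$ routes. Then a repair of length at most $(3h+1)B(P)$ can be computed in polynomial time.*

### 4.2 Routes Through a Common Edge

Shortest routes through a common directed edge are *layered*: vertices can be assigned levels so that every move goes up by exactly one level. This lets us send small platoons through the levels in a pipeline.

**Lemma 3.** *Suppose that $P$ consists of $g$ paths with private endpoints, whose routes are shortest paths of an undirected, unweighted graph and traverse a common edge in the same direction. Then a repair of length $O(g^{2/3}\log(2g))\,B(P)$ can be computed in expected polynomial time.*

*Proof sketch.* Split the agents at random into platoons of about $g^{1/3}$ members, and split the levels into $O(g^{1/3})$ zones. In each round, every platoon in the pipeline crosses one zone. Its members move in parallel on vertices that they do not share, and one at a time elsewhere. The zones are chosen so that a platoon spends little time on shared vertices in any zone. ∎

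**Remark 2 (A limit of the load bound).** No algorithm can guarantee length $o(\sqrt n)\,B(P)$ for shortest routes. We adapt the example of Potts, Shmoys, and Williamson (1991). Take a tree of maximum degree 3 in which all agents cross a lane of $2n$ vertices. Agent $i$ has $n$ waits at lane vertex $i$ and $n$ waits at lane vertex $2n+1-i$, so $B(P)=O(n)$.

Agents cannot overtake in the lane. By the Erdős–Szekeres theorem, their order contains a monotone subsequence of at least $\sqrt n$ agents. If it is increasing, their first waits occur one after another. If it is decreasing, their second waits do. Every repair therefore has length at least $n\sqrt n$.

## 5 Conclusion

For plans with private endpoints, moving one agent at a time is optimal among polynomial-time algorithms up to a factor $n^\varepsilon$, unless P = NP. Shortest routes on undirected maps of bounded degree admit a polynomially better ratio.

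Two cases are not settled here. Our reduction needs repeated visits, and our algorithm needs shortest routes, so the ratio for arbitrary simple routes remains open. For shortest routes and bounded degree, the worst-case ratio of the optimal length to $B(P)$ lies between $\Omega(\sqrt n)$ and $O((n\log n)^{3/4})$.

## 6 Technical Appendix

### 6.1 Proof of Lemma 1

**Part 1.** By Observation 1, it suffices to repair the paths of one independent set $I$ within $O(L)$ steps.

Say that $I$ is *lined up* if its agents occupy the last $|I|$ vertices before $a$ on the hub loop that they are traversing. Initially they all step onto the hub and line up, in $O(n)$ steps. We show how to get from one lined-up state to the next.

Suppose first that the excursion is the same for all agents of $I$ and is $R^{-1}$ or a power of $R$. The agents advance as a train. The train has at most $n$ agents and the ring has $4n+2$ vertices, so its tail passes $a$ before its head returns. It then enters the empty hub and lines up.

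It remains to handle a test $j$. Call agents outside $X_j\cup Y_j$ *neutral*. Since $I$ is independent, it misses $X_j$ or $Y_j$. Number its agents $1,\dots,|I|$ from the front of the line.

*Case $I\cap Y_j=\emptyset$.* Every agent advances in every step until it is back in the hub, where the agents line up. Agent $i$ first reaches $a$ at step $i$.

Measure positions along $R$ modulo $4n+2$. At step $t$ of its excursion phase, agent $i$ is at position $t-i$ if it has not yet taken the edge from $(n,0)$ to $(n,1)$, and at $t-i+2n$ if it has. Two such positions differ by $d$ or $d\pm2n$, where $0<|d|<n$. They are therefore distinct. All agents move forward along the ring, so there are no exchanges. The first return to $a$ occurs after step $2n$, when the hub is already empty.

*Case $I\cap X_j=\emptyset$.* All agents advance for $|I|+1$ steps. Each is then between 1 and $n$ moves past $a$, so the neutral agents are in $A$ and the agents of $Y_j$ are in $C$. We continue in four stages, moving only the agents named.

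1. The agents of $Y_j$ advance $n+1$ steps, into $M$.
2. The neutral agents advance $n$ steps along $Q$, into $C$.
3. The agents of $Y_j$ pass through $A$ and $a$, and line up in the hub.
4. The neutral agents finish $Q$, traverse $R$, and line up behind them.

In each stage, the moving agents follow one another in a single direction and never meet a stationary agent before lining up.

After the last excursion, the train follows the hub and each agent steps off at its goal. The excursion $E_0$ takes $L+O(n)$ steps. Each of the other $3N$ excursions takes $O(n)$ steps, including its hub loop. The total is $O(L)$.

**Part 2.** Fix a repair. A *visit* is a maximal time interval that an agent spends at one vertex. Visits of different agents to the same vertex are disjoint, and hence ordered. A loop or an excursion *begins* and *ends* with visits to $a$. The word "before" refers to the order of these visits.

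**Lemma 4.** *Let $x\ne y$ be agents. Suppose that $y$ begins a loop $K'$ before $x$ begins a loop $K$.*

*(a) If $K'=K$, or if $K'=Q$ and $K=R$, then $y$ ends $K'$ before $x$ ends $K$.*

*(b) If $K'$ is the reversal of $K$, then $y$ ends $K'$ before $x$ begins $K$.*

*Proof.* Write $K'=u_0,u_1,\dots,u_m$, with $u_0=u_m=a$.

(a) The loop $K$ contains $u_0,\dots,u_m$ as a subsequence, with the same first and last visits. Suppose that $y$ visits $u_i$ before $x$ does. Then $y$ enters $u_{i+1}$ no later than $x$ enters $u_i$, and so strictly before $x$ enters $u_{i+1}$. Induction on $i$ proves the claim.

(b) Agent $x$ visits $u_m,\dots,u_0$ in this order. Agent $y$ is first at $u_0$, since it begins before $x$ ends. If the claim fails, then $x$ is first at $u_m$. Hence there is an $i$ such that $y$ is first at $u_i$ and $x$ is first at $u_{i+1}$.

Let $t_y$ be the time at which $y$ moves from $u_i$ to $u_{i+1}$, and $t_x$ the time at which $x$ makes the opposite move. The order at $u_i$ gives $t_y\le t_x$, and the order at $u_{i+1}$ gives $t_x\le t_y$. The two agents exchange vertices, a contradiction. ∎

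Next, for all agents $x\ne y$ and all $k<3N$, we claim:

> $(*)$ If $y$ begins its $E_k$ before $x$ begins its $E_{k+1}$, then $y$ ends $E_k$ before $x$ ends $E_{k+1}$.

There are three cases.

- **$k\equiv0\pmod 3$.** Here $y$ traverses a power of $R$ and $x$ traverses $R^{-1}$. By Lemma 4(b), $y$ ends its first lap, and so begins its second, before $x$ begins. Repeating the argument, $y$ ends all its laps before $x$ begins.
- **$k\equiv1\pmod 3$.** Here $y$ traverses $R^{-1}$, and the last loop of $x$'s excursion is $R$ or $R^{-1}$. Apply Lemma 4 to that loop.
- **$k\equiv2\pmod 3$.** Here $x$ traverses $R^2$. If $y$ traverses $R$ or $R^{-1}$, apply Lemma 4 to the first lap of $x$. If $y$ traverses $QR$, Lemma 4(a) shows that $y$ ends $Q$ before $x$ ends its first lap. So $y$ begins $R$ before $x$ begins its second lap, and Lemma 4(a) applies again.

Say that $x$ and $y$ *overlap in $E_k$* if each begins its $E_k$ before the other ends its $E_k$. We show that overlap in $E_k$ implies overlap in $E_{k+1}$, for $k\le3N-2$.

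Agent $y$ begins $E_k$ before $x$ ends $E_k$, and thus before $x$ begins $E_{k+1}$. By $(*)$, $y$ ends $E_k$ before $x$ ends $E_{k+1}$. In other words, $y$ begins $H_k$ before $x$ begins $H_{k+1}$. These two loops are reversals of each other, so by Lemma 4(b), $y$ ends $H_k$ before $x$ begins $H_{k+1}$. This says that $y$ begins $E_{k+1}$ before $x$ ends $E_{k+1}$. Exchanging $x$ and $y$ gives the other half.

If $x\in X_j$ and $y\in Y_j$, then Lemma 4(b) shows that they do not overlap in $E_{3j-1}$. Since the tests cover all edges, agents that overlap in $E_0$ are non-adjacent in $F$.

Finally, let $\alpha_i$ be the time at which agent $i$ first reaches $a$. Its visit that ends $E_0$ starts no earlier than $\alpha_i+L$. Hence agents with the same value of $\lfloor\alpha_i/L\rfloor$ overlap in $E_0$ and form an independent set. The $q$ given agents satisfy $\alpha_i+L\le\tau$, so they take at most $\tau/L$ such values. One of the resulting sets has size at least $qL/\tau$. ∎

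### 6.2 Proof of Theorem 1 and Corollary 1

We use the following theorem of Zuckerman (2007): for every $\delta>0$, it is NP-hard to approximate the chromatic number of a $v$-vertex graph within $v^{1-\delta}$.

Suppose that an $n^{1-\varepsilon}$-approximation exists for one of the two objectives. Put $t=\lceil2/\varepsilon\rceil$. Let $J$ be a graph with $v\ge11t$ vertices and chromatic number at most $\chi$. We first find a large independent set in $J$, using a standard graph product to keep the number of tests small.

The vertices of $F$ are the $n=v^t$ tuples in $V(J)^t$. Two tuples are adjacent if they are adjacent in $J$ in at least one coordinate. Coloring each coordinate separately shows that $F$ is $\chi^t$-colorable. For each coordinate $k$ and each vertex $u$ of $J$, take the test

$$X=\{x:x_k=u\},\qquad Y=\{x:x_k\text{ is adjacent to }u\}.$$

These $N=tv$ tests cover the edges of $F$. Since $11N\le v^2\le n^\varepsilon$, the plan $P_F$ satisfies all restrictions in the theorem. It has polynomial size.

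By Lemma 1(1), there is a repair with length at most $c\chi^tL$, and hence with SOC at most $nc\chi^tL$. For either objective, at least $n/2$ paths in the algorithm's output therefore have length at most $\tau=2n^{1-\varepsilon}c\chi^tL$. Lemma 1(2) yields an independent set $I$ of $F$ with

$$|I|\ge \frac{n^\varepsilon}{4c\chi^t}.$$

The projection of $I$ to each coordinate is independent in $J$. One of the projections has size at least $|I|^{1/t}\ge v^\varepsilon/(4c\chi)$.

To color a graph with $v$ vertices and chromatic number $\chi$, repeatedly find such a set in the remaining graph and give it a new color. Once fewer than $11t$ vertices remain, give each its own color. Halving the number of vertices from $v'$ uses $O(\chi\,v'^{\,1-\varepsilon})$ colors. The total is thus $O_\varepsilon(\chi\,v^{1-\varepsilon})$. For large $v$, this is a $v^{1-\varepsilon/2}$-approximation, so P = NP. This proves Theorem 1.

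For Corollary 1, regard the grid vertices as machines and the paths of $P_F$ as jobs with unit operations. A schedule without swaps forbids every simultaneous cyclic exchange of machines.

The edges used by $P_F$ form no cycle on $n$ or fewer vertices, so the repairs in Lemma 1(1) contain no cyclic exchange. The proof of Lemma 1(2) uses only that visits last at least one time unit, that visits to a machine are disjoint, and that two jobs cannot exchange machines. It therefore applies to every such schedule, including those with non-integer times. The same reduction proves the corollary. ∎

### 6.3 Proof of Lemma 2

Write $B=B(P)$. Delay each agent $i$ at its start by $d_i$ steps, and nowhere else.

Let $v$ lie on the routes of two agents $i$ and $j$. Each occupies $v$ during a single interval. These intervals overlap or are adjacent for exactly $p_i(v)+p_j(v)+1$ values of $d_i-d_j$. Avoiding these values at every common vertex prevents both vertex collisions and exchanges. Let

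$$w(i,j)=\sum_{v\text{ on both routes}}\big(p_i(v)+p_j(v)+1\big).$$

For every nonempty set $S$ of agents, symmetry in $i$ and $j$ gives

$$\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}w(i,j)\ \le\ \sum_{i\in S}\ \sum_{v\text{ on }\pi_i}h\,\big(2p_i(v)+1\big)\ \le\ 3hB\,|S|.$$

Thus some $i\in S$ has $\sum_{j\in S\setminus\{i\}}w(i,j)\le3hB$. Choose the delays of $S\setminus\{i\}$ recursively. They forbid at most $3hB$ values of $d_i$, so some $d_i\in\{0,\dots,3hB\}$ is available. ∎

### 6.4 Proof of Lemma 3

Write $B=B(P)$, and let $(u,u')$ be the common directed edge.

**Levels.** If a route visits $z$ at or before $u$, then $\mathrm{dist}(z,u')=\mathrm{dist}(z,u)+1$. If it visits $z$ at or after $u'$, then $\mathrm{dist}(z,u')=\mathrm{dist}(z,u)-1$. No vertex is therefore of both kinds, even on different routes. Give $z$ the level $-\mathrm{dist}(z,u)$ in the first case and $\mathrm{dist}(z,u)$ in the second. Every move raises the level by exactly one, so exchanges cannot occur.

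**Zones.** Let $r=\lfloor g^{1/3}\rfloor$. Divide the levels into *blocks* of $r$ consecutive levels, and group the blocks into *zones* from bottom to top. A zone starts with the next unused block. It absorbs further blocks for as long as its total load stays at most $gB/r$.

Each zone is thus a single block or has total load at most $gB/r$. Two consecutive zones have total load above $gB/r$, whereas the whole plan has total load at most $gB$. Hence there are at most $2r$ zones. Add a final zone consisting of one empty block above all used levels.

**Platoons.** Permute the agents uniformly at random, and cut the sequence into $\lceil g/r\rceil$ *platoons* of size at most $r$. For a given platoon, a vertex is *shared* if it lies on the routes of two of its members. Starts and goals are never shared. The *shared work* of a platoon in a zone is the number of its members' entries at shared vertices of that zone.

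Put $\theta=\log_2(100g^2)$. We claim that, with probability at least $1/2$, every platoon has shared work at most $2\theta B$ in every zone.

Fix a platoon and a zone, and reveal the members one at a time. Each is uniform among at least $g-r+1\ge g/2$ remaining agents. Define $Z_k\in[0,1]$ for the $k$-th member as follows.

- If the zone has total load at most $gB/r$, let $BZ_k$ count all entries of that member in the zone. The conditional mean of $Z_k$ is at most $2/r$.
- Otherwise the zone is a single block. Let $BZ_k$ count the entries of that member at vertices of the block that lie on routes of previously revealed members. There are at most $r^2$ such vertices, each of load at most $B$. The conditional mean of $Z_k$ is at most $2r^2/g\le2/r$.

Since $2^z\le1+z$ on $[0,1]$, we get $\mathbb E\big[2^{\sum_kZ_k}\big]\le(1+2/r)^r\le e^2$. Markov's inequality gives $\Pr\big[\sum_kZ_k>\theta\big]\le e^22^{-\theta}$.

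The same bound holds when the members are revealed in reverse order. Every entry at a shared vertex is counted in at least one of the two orders. There are at most $2g(2r+1)\le6g^2$ sums in total, and $6e^2/100<1/2$, which proves the claim. We resample until the claimed bound holds.

**Crossing a zone.** We describe how a platoon crosses zone $z$ when no other platoon uses zones $z-1$ and $z$. We maintain the following invariant before the crossing:

- every member has completed its path, or is in the top block of zone $z-1$, or is still at its start on a higher level;
- members on shared vertices have distinct levels.

For $z=1$, all members are at their starts.

Let $T$ be the top block of zone $z$, and initialize $\beta$ to its highest level. A member is *running* until one of the following holds, at which point it *stops* for this crossing:

- it has completed its path;
- it stands on an unshared vertex in $T$ or above;
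- it stands on a shared vertex of level $\beta$, in which case $\beta$ decreases by one.

In each step, apply the first applicable rule and delay all other members.

1. If running members stand on shared vertices, advance the one on the highest level.
2. If the next entry of some running member is a shared vertex, advance one such member.
3. Advance all running members.

At most one running member is in $T$ at any time. Indeed, such a member stands on a shared vertex, and Rule 1 advances it alone until it stops. It enters $T$ on the lowest level of $T$. That level is at most $\beta$, because at most $r-1$ other members have decreased $\beta$. It therefore stops at level $\beta$ or earlier. All previously stopped members on shared vertices are above level $\beta$, so it does not meet them.

A running member cannot meet another running member either. Under Rule 1, no other running member is on a higher shared vertex. Under Rule 2, none is on a shared vertex. Unshared vertices are used by only one member, which also covers Rule 3. The crossing is thus non-colliding, and it restores the invariant for zone $z+1$.

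Each step under Rule 1 advances from an entry at a shared vertex, and each step under Rule 2 advances to one. These steps number at most twice the shared work in zones $z-1$ and $z$, and so at most $8\theta B$. A member that stops last advances in every step under Rule 3, so there are at most $B$ of those. A crossing takes at most $(8\theta+1)B$ steps.

**The pipeline.** Number the platoons $0,1,\dots$ and the zones $1,2,\dots$. In round $t$, platoon $k$ crosses zone $t-2k$, if that zone exists. Different platoons use disjoint pairs of zones. Platoons outside the pipeline are at their private endpoints.

After crossing the final, empty zone, all members of a platoon have completed their paths. There are at most $2\lceil g/r\rceil+2r+1=O(g^{2/3})$ rounds, each of $O(\log(2g))\,B$ steps. ∎

### 6.5 Proof of Theorem 2

**Length.** If $\Delta>n$, moving one agent at a time meets the bound. Otherwise set

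$$g=\big\lceil(n\log n/\Delta)^{3/4}\big\rceil.$$

While some directed edge is used by at least $g$ remaining agents, remove $g$ of them and repair that group by Lemma 3. There are at most $n/g$ groups, and their repairs have total length $O(ng^{-1/3}\log n)\,B(P)$.

Now consider a vertex on two or more remaining routes. It is an endpoint of none of them, so each leaves it along one of at most $\Delta$ edges. Every vertex therefore lies on at most $\Delta g$ remaining routes. Lemma 2 repairs the remaining agents with length $O(\Delta g)\,B(P)$.

Executing all these repairs consecutively gives length at most $\rho B(P)$, where $\rho=O(\Delta^{1/4}(n\log n)^{3/4})$. The same $\rho$ works for every sub-plan of $P$.

**Sum-of-costs.** We use an interval-indexed linear program, following Hall et al. (1997). Let $\mathrm{OPT}$ be the minimum SOC of a repair, and let $K=\lceil\log_2(n\|P\|)\rceil$. By Observation 1, $\mathrm{OPT}\le2^K$.

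Introduce variables $y_{i,k}\in[0,1]$ for $0\le k\le K$. Require $y_{i,K}=1$, require $y_{i,k}=0$ whenever $|\pi_i|>2^k$, and impose

$$\sum_i p_i(v)\,y_{i,k}\le2^k\qquad\text{for all }v\text{ and }k.$$

Minimize $\sum_i f_i$, where

$$f_i=1+\sum_{k<K}2^k(1-y_{i,k}).$$

Given an optimal repair, set $y_{i,k}=1$ if the repaired path of $i$ has length at most $2^k$, and $y_{i,k}=0$ otherwise. This solution is feasible, and each $f_i$ is at most twice the length of that path. The optimum of the program is therefore at most $2\,\mathrm{OPT}$.

Take an optimal solution of the program. Assign agent $i$ to the least $k=k(i)$ with $y_{i,k}\ge1/2$. Then $f_i\ge2^{k(i)}/2$. The sub-plan $P_k$ of agents assigned to $k$ satisfies $B(P_k)\le2^{k+1}$.

Repair each $P_k$ with length at most $\rho2^{k+1}$, and execute these repairs in increasing order of $k$. Agent $i$ finishes by time $4\rho\,2^{k(i)}\le8\rho f_i$. The resulting SOC is at most $16\rho\,\mathrm{OPT}$. ∎
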